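# Identification of Wiener Systems with Gaussian Internal Noise, Borel Nonlinearity and Unknown Input Distribution

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A linear dynamic subsystem followed by a memoryless nonlinearity is identified from input-output data. White Gaussian noise of unknown positive variance enters between the subsystems. The input is i.i.d. with an unknown distribution of finite positive variance, and may be binary. The impulse response is nonzero and summable, and the characteristic is any Borel function that is not almost everywhere constant. For excitation, we require that the impulse response be infinite or that the support of the input have an accumulation point. We give strongly consistent estimates of the impulse response and, in measure, of the whole characteristic, up to transformations that leave the output unchanged. For bounded inputs, the excitation condition is necessary for this result. The invertible part of the characteristic is also recovered pointwise, at almost every output level. For a rational transfer function of unknown order, the points at which the characteristic crosses a given level are estimated at the rate $n^{-1/2}$ whenever they are finite in number.**

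*Keywords*— **Wiener system, nonparametric identification, non-Gaussian input, noninvertible nonlinearity, identifiability.**

## I. Introduction

A Wiener system passes its input through a linear filter and then through a static characteristic $m$. The signal between the two blocks is not measured. When noise is added to that signal, the argument of $m$ remains unknown even after the filter has been found.

Greblicki [1] studied this system for a Borel characteristic, a stable state-space filter, and white Gaussian input and noise. His Theorem 5.1 concerns output levels $y$ having a single preimage, near which $m$ is Lipschitz. At almost every such level, a kernel estimate with bandwidth $h\to0$, $nh^2\to\infty$, converges in probability to a multiple of the preimage. The rate $n^{-1/4}$ is given where $m'\ne0$. The noninvertible part of $m$ is not recovered, and the Gaussian input is named there as the essential limitation. The monograph [2] develops this approach further.

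Later work relaxed these restrictions at the price of others. Pawlak, Hasiewicz and Wachel [3], Mzyk [4] and Greblicki [5] admit non-Gaussian inputs and noninvertible characteristics. They assume an input density and a regular $m$, and place the noise at the output. Bai and Reyland [6] identify the linear part from non-Gaussian input, given quadrant, point or monotonicity information on $m$. For internal noise, Hagenblad, Ljung and Wills [7] treat parametric models, while Song and Chen [8] invert the Weierstrass transform and obtain strong consistency for polynomial $m$. In statistics, the rate $n^{-1/2}$ is known for monotone transformation models [9]. With finitely many discrete regressors, an index model with unknown link is in general not identifiable [10].

We keep the noise model of [1], with positive variance, and remove the Gaussian input, invertibility and smoothness together. Under assumptions (A1)–(A4) below, we prove the following.

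1. The impulse response and the *whole* Borel characteristic are estimated with strong consistency, whatever the input distribution (Theorems 4.1 and 5.1). This is the main result. To our knowledge, it is new even for Gaussian input.
2. The pointwise conclusion of [1] holds for a modified kernel estimate, with no Gaussian input, no Lipschitz condition, and only $nh\to\infty$ (Theorem 5.2).
3. For the state-space filters of [1], the rate $n^{-1/2}$ is attained at every level crossed a finite, nonzero number of times (Theorem 5.3).

## II. Identification Problems

For a sequence $a=(a_0,a_1,\dots)$, let $\|a\|=\sum_i|a_i|$ and $W_t(a)=\sum_{i\ge0}a_iU_{t-i}$. By $a^{[q]}$ we denote $a$ with all terms of index greater than $q$ set to zero. The system is
$$W_t=W_t(k),\qquad V_t=W_t+Z_t,\qquad Y_t=m(V_t).$$
Only $U_t$ and $Y_t$ are observed. The following assumptions hold throughout, except where Section VI drops them.

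- **(A1)** The $U_t$ are i.i.d. with $0<\operatorname{var}U_0<\infty$. Their distribution and its support $S$ are unknown.
- **(A2)** The $Z_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the input, with $\sigma>0$ unknown.
- **(A3)** $0<\|k\|<\infty$, and $m$ is Borel and not Lebesgue almost everywhere (a.e.) constant.
- **(A4)** Infinitely many $k_i$ are nonzero, or $S$ has a finite accumulation point.

Every input with a density satisfies (A4). If the impulse response is infinite, every input does.

The gain between the blocks cannot be determined. We fix it by replacing $k$, $Z_t$, $m$ with $k/\sigma$, $Z_t/\sigma$, $m(\sigma\,\cdot)$. Thus $\sigma=1$ from now on, which requires no knowledge of the noise level.

Two ambiguities remain. One is a change of sign. The other arises only when $m$ is periodic and $S$ lies in an arithmetic progression. Let
$$\Pi=\{x: m(\cdot+x)=m\text{ a.e.}\},\qquad \Lambda=\{x: x(u-u')\in\Pi\text{ for all }u,u'\in S\}.$$
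The group $\Pi$ is closed, since translation is continuous for local convergence in measure, and $\Pi\ne\mathbb R$ by (A3). Hence $\Pi$ and $\Lambda$ are discrete groups.

Fix $u_0\in S$. Let $\mathcal E$ consist of all pairs $(a,m^*)$ with
$$a=s(k+d),\qquad m^*(v)=m\Big(sv-u_0\sum_i d_i\Big),$$
where $s=\pm1$ and $d$ is a summable sequence in $\Lambda$. Such a $d$ has finitely many nonzero terms. For each pair in $\mathcal E$, almost surely (a.s.),
$$m^*(W_t(a)+sZ_t)=m\Big(V_t+\sum_i d_i(U_{t-i}-u_0)\Big)=Y_t. \tag{2.1}$$
The data therefore cannot separate the members of $\mathcal E$, and our goal is to approach this class. Unless $m$ is periodic *and* $S$ lies in an arithmetic progression, we have $\Lambda=\{0\}$ and
$$\mathcal E=\{(k,m),\ (-k,m(-\,\cdot))\}.$$

Every member of $\mathcal E$ satisfies (A3) and (A4). Indeed, if $\Lambda\ne\{0\}$, then $S$ has no accumulation point, so $k$ and $k+d$ have infinitely many nonzero terms. Taking $d_i$ to be a point of $\Lambda$ nearest to $-k_i$, and passing to the corresponding pair with $s=1$, changes neither the data nor $\mathcal E$. We may thus assume in the proofs that
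$$\|k\|\le\|k+d\|\quad\text{for every summable sequence } d \text{ in }\Lambda. \tag{2.2}$$

## III. Identification Algorithms

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathcal F$ be the set of measurable functions $f:\mathbb R\to[0,1]$, and put
$$Tf(w)=\int f(v)\phi(v-w)\,dv,\qquad f_y(v)=I\{m(v)>y\},\qquad B_t(y)=I\{Y_t>y\}.$$
Lemma B.1 lists the properties of $T$ that we use. Given the whole input, the $B_t(y)$ are independent with means $Tf_y(W_t)$.

*Lemma 3.1:* For summable $a$, $f\in\mathcal F$ and $q\ge0$, there is $f^\circ\in\mathcal F$ such that
$$E\{Tf(W_0(a))\mid U_0,\dots,U_{-q}\}=Tf^\circ(W_0(a^{[q]})).$$

*Proof:* Take $f^\circ(v)=Ef(v+W_0(a-a^{[q]}))$, and use independence and Fubini's theorem. ∎

The next lemma is the basis of the algorithms.

*Lemma 3.2:* Let $a$ be summable. Suppose that for Lebesgue a.e. $y$ there is $f_y^*\in\mathcal F$ with
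$$Tf_y^*(W_0(a))=Tf_y(W_0)\quad\text{a.s.}$$
Then $a=c(k+d)$, where $|c|\ge1$ and $d$ is a summable sequence in $\Lambda$.

*Proof:* Choose a countable dense set $\mathcal Y$ of such levels, and write $g_y=Tf_y$, $g_y^*=Tf_y^*$. By (A3), $f_{y_0}$ is not a.e. constant for some $y_0\in\mathcal Y$. Since $T$ is injective, $g_{y_0}$ is not constant.

Apply Lemma A.1 to the vectors $(k_i,a_i)$ and the analytic functions $g_y(w)-g_y^*(w')$. It gives a unit vector $(e_1,e_2)$ such that, a.s.,
$$g_y(W_0+xe_1)=g_y^*(W_0(a)+xe_2)\quad\text{for all }x\in\mathbb R,\ y\in\mathcal Y.$$
If $e_2=0$, then $g_{y_0}$ is constant. If $e_1=0$, then $g_{y_0}^*$ is constant, so $g_{y_0}(W_0)$ is a.s. constant. The scalar case of Lemma A.1 then makes $g_{y_0}$ constant again. Hence $c=e_2/e_1$ is finite and nonzero. With $d=a/c-k$ we obtain, a.s.,
$$g_y(w)=g_y^*\big(cw+cW_0(d)\big)\quad\text{for all }w\in\mathbb R,\ y\in\mathcal Y. \tag{3.1}$$

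Identity (3.1) also holds a.s. after $U_{-i}$ is replaced by an independent copy $U'$. Comparing the two identities shows that $d_i(U'-U_{-i})$ is a.s. a period of every $g_y$, $y\in\mathcal Y$. By injectivity of $T$, it is a period of every such $f_y$, and so it belongs to $\Pi$. As $\Pi$ is closed, $d_i\in\Lambda$.

Finally, suppose that $|c|<1$. Fix a value $b$ of $cW_0(d)$ for which (3.1) holds, and set
$$f^\circ(v)=Ef_{y_0}^*\big(cv+b+\sqrt{1-c^2}\,Z_0\big).$$
This function is continuous, and $Tf^\circ(w)=g_{y_0}^*(cw+b)=Tf_{y_0}(w)$. Hence $f^\circ=f_{y_0}$ a.e. A continuous function taking only the values 0 and 1 a.e. is constant, which contradicts the choice of $y_0$. ∎

### A. The linear subsystem

By Lemma 3.2 and (2.2), no impulse response that explains the data has a smaller norm than $k$. We therefore fit the data and penalize the norm. Select integers $p=p(n)$ and positive numbers $\gamma=\gamma(n)$ with
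$$p/\log n\to\infty,\qquad p=O(n^{1/8}),\qquad \gamma\to0,\qquad 1/\gamma=O(n^{1/20}). \tag{3.2}$$
From $U_{1-p},\dots,U_n$ and $Y_1,\dots,Y_n$, form
$$Q_n(a,f;y)=\frac1n\sum_{t=1}^n\big[B_t(y)-Tf(W_t(a))\big]^2 .$$
The estimate $\hat k$ minimizes
$$\int\min_{f\in\mathcal F}Q_n(a,f;y)\,d\Phi(y)+\gamma\|a\| \tag{3.3}$$
over all $a$ with $a=a^{[p]}$.

The inner problem is convex and has a solution by Lemma B.1. It depends on $y$ only through the set $\{t:Y_t>y\}$, so the integral is a sum of at most $n+1$ terms. The criterion is continuous and coercive in $a$, so $\hat k$ exists. Ties are broken in any measurable way.

### B. The nonlinear subsystem

Let $\hat f_y$ minimize $Q_n(\hat k,\cdot\,;y)$ over $\mathcal F$, with one choice for each set $\{t:Y_t>y\}$. Since $\Phi(m(v))=\int f_y(v)\,d\Phi(y)$, we estimate the characteristic by
$$\hat m(v)=\Phi^{-1}\Big(\int\hat f_y(v)\,d\Phi(y)\Big). \tag{3.4}$$

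As in [1], let $D$ be the set of levels $y$ with exactly one preimage, denoted $m_D^{-1}(y)$. To estimate that preimage we use $n$ further observations. With $\psi=\arctan$, $\hat W_t=W_t(\hat k)$, and sums over $n<t\le2n$, let
$$\hat\mu(y)=\frac{\sum\psi(\hat W_t)K((y-Y_t)/h)}{\sum K((y-Y_t)/h)},\qquad 
\hat\tau(v)=\frac{\sum\psi(\hat W_t)\phi(v-\hat W_t)}{\sum\phi(v-\hat W_t)},$$
where $0/0=0$. Define $\hat v(y)$ by
$$\hat\tau(\hat v(y))=\hat\mu(y), \tag{3.5}$$
and put $\hat v(y)=0$ if there is no unique solution. The function $\hat\mu$ is an inverse regression estimate of the kind used in [1]. Inverting $\hat\tau$ replaces the linearity of Gaussian regression used there.

## IV. Convergence of the Dynamic Subsystem Identification Algorithm

In this section and in the proof of Theorem 5.1, the norm $\|\cdot\|_2$ and conditional expectations refer to a fresh copy of the input, with the estimates held fixed. Note that $\|W_0(a)\|_2\le\|a\|\,\|U_0\|_2$. Put
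$$\delta_n(y)=\|T\hat f_y(W_0(\hat k))-Tf_y(W_0)\|_2 .$$

*Lemma 4.1:* Almost surely, $\limsup\|\hat k\|\le\|k\|$ and $\int\delta_n^2\,d\Phi\to0$.

*Proof:* Comparison with $a=0$ in (3.3) gives $\|\hat k\|\le1/\gamma$. Let $Q(a,f;y)=EQ_n(a,f;y)$ for fixed $a,f$. By Lemma 3.1,
$$b_y:=E\{B_0(y)\mid U_0,\dots,U_{-p}\}=Tf_y^\circ(W_0(k^{[p]}))$$
for some $f_y^\circ\in\mathcal F$. For $a=a^{[p]}$, orthogonality gives
$$Q(a,f;y)=Q(k^{[p]},f_y^\circ;y)+\|Tf(W_0(a))-b_y\|_2^2 .$$
Compare $(\hat k,\hat f_y)$ with $(k^{[p]},f_y^\circ)$ in (3.3), and replace $Q_n$ by $Q$ using Lemma A.2. Almost surely,
$$\int\|T\hat f_y(W_0(\hat k))-b_y\|_2^2\,d\Phi(y)+\gamma\|\hat k\|\le\gamma\|k\|+o(\gamma).$$
This proves the first claim and shows that the integral tends to zero.

Now $b_y$ is the best mean-square approximation of $Tf_y(W_0)$ by a function of $U_0,\dots,U_{-p}$. Comparing it with $Tf_y(W_0(k^{[p]}))$ gives
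$$\|b_y-Tf_y(W_0)\|_2\le\|k-k^{[p]}\|\,\|U_0\|_2\to0$$
uniformly in $y$. The second claim follows. ∎

*Theorem 4.1:* Under (A1)–(A4) and (3.2),
$$\inf_{(a,m^*)\in\mathcal E}\|\hat k-a\|\to0\quad\text{a.s.}$$

*Proof:* Fix an outcome for which Lemma 4.1 holds. Every subsequence has a further subsequence along which $\hat k$ converges coordinatewise to a summable $a$, and $\delta_n(y)\to0$ for a.e. $y$. We work along it.

Choose $q=q(n)\to\infty$ so slowly that $\|\hat k^{[q]}-a\|\to0$. Fix $y$ with $\delta_n(y)\to0$. Conditional expectation is a contraction, so Lemma 3.1 gives $f_n^\circ\in\mathcal F$ with
$$\big\|Tf_n^\circ(W_0(\hat k^{[q]}))-E\{Tf_y(W_0)\mid U_0,\dots,U_{-q}\}\big\|_2\le\delta_n(y).$$
The conditional expectation tends to $Tf_y(W_0)$ in $L^2$, and each $Tf_n^\circ$ is 1-Lipschitz. Hence $Tf_n^\circ(W_0(a))\to Tf_y(W_0)$ in $L^2$. By Lemma B.1 and bounded convergence, any weak limit point $f_y^*\in\mathcal F$ of $f_n^\circ$ satisfies $Tf_y^*(W_0(a))=Tf_y(W_0)$ a.s.

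Lemma 3.2 now gives $a=c(k+d)$ with $|c|\ge1$. By Fatou's lemma and (2.2),
$$\|k\|\ge\limsup\|\hat k\|\ge\liminf\|\hat k\|\ge\|a\|=|c|\,\|k+d\|\ge|c|\,\|k\|.$$
Thus $|c|=1$, so $a$ belongs to a pair in $\mathcal E$, and $\|\hat k\|\to\|a\|$. Coordinatewise convergence together with convergence of the norms implies $\|\hat k-a\|\to0$. The initial subsequence was arbitrary, so the theorem follows. ∎

## V. Convergence of the Nonlinear Subsystem Identification Algorithm

We measure the error by
$$\rho(m_1,m_2)=\int|\Phi(m_1(v))-\Phi(m_2(v))|\,d\Phi(v).$$
Convergence in $\rho$ is the same as convergence in Lebesgue measure on every bounded interval. It requires no integrability of $m$.

*Theorem 5.1:* Under (A1)–(A4) and (3.2),
$$\inf_{(a,m^*)\in\mathcal E}\big\{\|\hat k-a\|+\rho(\hat m,m^*)\big\}\to0\quad\text{a.s.}$$
In particular, suppose that $m$ is not periodic, or that $S$ lies in no arithmetic progression. Then there are random signs $s_n$ such that, a.s.,
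$$\|s_n\hat k-k\|\to0\qquad\text{and}\qquad\rho(\hat m(s_n\,\cdot),m)\to0.$$

*Proof:* Continue along the subsequence from the proof of Theorem 4.1. There $\|\hat k-a\|\to0$ for some $(a,m^*)\in\mathcal E$. Let $F_y=I\{m^*>y\}$. By (2.1), $TF_y(W_0(a))=Tf_y(W_0)$ a.s. For every $y$ with $\delta_n(y)\to0$, we therefore have
$$\|T\hat f_y(W_0(a))-TF_y(W_0(a))\|_2\to0 .$$

If $f$ is a weak limit point of $\hat f_y$, the analytic function $T(f-F_y)$ vanishes a.s. at $W_0(a)$. Since $a$ satisfies (A4), Lemma A.1 shows that it vanishes identically. So $f=F_y$ a.e., and by compactness $\hat f_y\to F_y$ weakly.

Because $F_y$ is an indicator and $0\le\hat f_y\le1$,
$$\int|\hat f_y-F_y|\,d\Phi=\int(\hat f_y-F_y)(1-2F_y)\,d\Phi\to0 .$$
By (3.4) and dominated convergence,
$$\rho(\hat m,m^*)\le\iint|\hat f_y(v)-F_y(v)|\,d\Phi(v)\,d\Phi(y)\to0 .$$
Every subsequence has such a further subsequence, which proves the theorem. ∎

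We turn to the pointwise problem of [1]. Let $\lambda$ be the distribution of $Y_0$. For periodic $m$ the set $D$ is $\lambda$-null, so only nonperiodic $m$ need be considered.

*Theorem 5.2:* Assume (A1)–(A4) and (3.2), and let $m$ be nonperiodic. Let $K\ge0$ be bounded, even, nonincreasing on $[0,\infty)$, positive near zero and of bounded support. If $h\to0$ and $nh\to\infty$, then for $\lambda$-a.e. $y\in D$,
$$s_n\hat v(y)\to m_D^{-1}(y)\quad\text{in probability},$$
where the sign $s_n$ minimizes $\|s_n\hat k-k\|$.

*Proof:* Changing the sign of $\hat k$ changes that of $\hat v$, so we may take $s_n=1$. With sums over $n<t\le2n$ unless shown otherwise, Theorem 4.1 gives
$$\frac1n\sum|\hat W_t-W_t|\le\frac{\|\hat k-k\|}{n}\sum_{t=n+1-p}^{2n}|U_t|+\frac1n\sum_t\sum_{i>p}|k_iU_{t-i}|\to0 \tag{5.1}$$
in probability.

Let $p_V(v)=E\phi(v-W_0)$ be the density of $V_0$, and put
$$r_v(w)=\frac{\phi(v-w)}{p_V(v)},\qquad \tau(v)=E\{\psi(W_0)r_v(W_0)\}.$$
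Differentiation gives $\tau'(v)=\operatorname{cov}\{\psi(W_0),W_0\mid V_0=v\}$. This is positive, since $W_0$ is nondegenerate and $\psi$ is strictly increasing.

Let $\kappa_h=EK((y-Y_0)/h)$, and let $\pi_h$ be the probability measure with density $K((y-m(v))/h)p_V(v)/\kappa_h$. For $\lambda$-a.e. $y\in D$, the conditional law of $V_0$ given $Y_0=y$ is the unit mass at $v_0=m_D^{-1}(y)$. Apply Lemma B.2 to $P\{V_0\in A\mid Y_0=\cdot\}$ for all intervals $A$ with rational ends. For $\lambda$-a.e. $y\in D$, it follows that $\pi_h$ converges weakly to that unit mass and that $n\kappa_h\to\infty$. Fix such a $y$.

By Scheffé's lemma, $v\mapsto r_v(W_0)$ is a bounded continuous map into $L^1(P)$. Hence $\bar r_h=\int r_v\,\pi_h(dv)$ satisfies
$$E|\bar r_h(W_0)-r_{v_0}(W_0)|\to0. \tag{5.2}$$

For $\chi=1$ or $\chi=\psi$, consider
$$A_n(\chi)=\frac1{n\kappa_h}\sum\chi(\hat W_t)K\Big(\frac{y-Y_t}{h}\Big).$$
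Given the whole input and $Z_1,\dots,Z_n$, the terms are independent. The conditional mean of $A_n(\chi)$ is $n^{-1}\sum\chi(\hat W_t)\bar r_h(W_t)$, and its expected conditional variance is $O(1/(n\kappa_h))$. The functions $\chi$ and $r_{v_0}$ are bounded, and $\chi$ is Lipschitz. Thus (5.1), (5.2) and the ergodic theorem give
$$A_n(\chi)\to E\{\chi(W_0)r_{v_0}(W_0)\}\quad\text{in probability}.$$

Consequently $\hat\mu(y)\to\tau(v_0)$ in probability. By (5.1) and the ergodic theorem, also $\hat\tau(v)\to\tau(v)$ in probability for each $v$. For every $\varepsilon>0$, with probability tending to one,
$$\hat\tau(v_0-\varepsilon)<\hat\mu(y)<\hat\tau(v_0+\varepsilon).$$
The covariance formula shows that the continuous function $\hat\tau$ is either constant or strictly increasing. On the event above, therefore, $|\hat v(y)-v_0|<\varepsilon$. ∎

We now examine the rate. Suppose, as in [1], that $\sum k_iz^i$ is rational, of unknown order. Say that $m$ *crosses* the level $y$ at $v_1<\dots<v_N$ if $f_y$ is a.e. equal to a step function whose jumps are exactly these points.

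Consider models $(a_\theta,f_\theta)$ of the following form:

- $\sum_i a_{\theta,i}z^i=P(z)/R(z)$, where $P\ne0$ and $R$ are coprime polynomials, $R(0)=1$, and $R$ has no zero in $|z|\le1$;
- $f_\theta$ is a $\{0,1\}$-valued step function with a finite, nonzero number of jumps.

The parameter $\theta$ lists the free coefficients and the ordered jump points. Once the two degrees, the number of jumps and $f_\theta(-\infty)$ are fixed, $\theta$ ranges over an open Euclidean set.

List as $C_1,C_2,\dots$ all closed balls with rational center and radius contained in these open sets. By repeating balls, arrange that $\|a_\theta\|\le r$ on $C_r$. Let $(\tilde r,\tilde\theta)$ minimize
$$Q_n(a_\theta^{[p]},f_\theta;y)+\gamma r\qquad\text{over } r\ge1,\ \theta\in C_r. \tag{5.3}$$
Put $\tilde k=a_{\tilde\theta}$, and let $\tilde v_1,\dots,\tilde v_{\tilde N}$ be the jumps of $f_{\tilde\theta}$.

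*Theorem 5.3:* Assume (A1)–(A4) and (3.2), and let $\sum k_iz^i$ be rational. Let $m$ cross $y$ at $v_1<\dots<v_N$, where $1\le N<\infty$ is unknown. Then a.s. $\tilde N=N$ for all large $n$. For suitable random signs $s_n$,
$$\|s_n\tilde k-k\|=O_P(n^{-1/2}),$$
and the points $s_n\tilde v_j$, arranged increasingly, differ from the $v_j$ by $O_P(n^{-1/2})$.

*Proof:* *Step 1: the true parameters.* Put $g_t(\theta)=Tf_\theta(W_t(a_\theta))$ and
$$H(\theta)=E[g_0(\theta)-Tf_y(W_0)]^2 .$$
Suppose that $H(\theta)=0$. Lemma 3.2, applied to the nonperiodic two-valued characteristic $f_y$, gives $a_\theta=ck$ with $|c|\ge1$. Exchanging the roles of the two systems gives $|c|\le1$. By Lemma A.1 and injectivity of $T$, we then have $f_\theta=f_y(c\,\cdot)$ a.e. Thus $H$ vanishes exactly at the two parameters describing $(k,f_y)$ and its reflection. Call them true, and let $C_{r_0}$ be the first ball containing one.

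*Step 2: selection.* On each ball, Cauchy's estimates bound $a_{\theta,i}$ and its first two derivatives in $\theta$ by a constant times $\eta^i$, for some $\eta<1$. By (3.2), $\eta^p=o(1/n)$.

Comparison with $r=1$ gives $\tilde r\le2/\gamma$ for large $n$. Apply Lemma A.2 with the unit mass at $y$. Almost surely, uniformly over $r\le2/\gamma$ and $\theta\in C_r$, criterion (5.3) equals
$$E[B_0(y)-Tf_y(W_0)]^2+H_p(\theta)+\gamma r+o(\gamma).$$
Here $H_p\ge0$ is $H$ computed with $a_\theta^{[p]}$, and $H_p-H=o(1/n)$ uniformly on each fixed ball.

For large $n$, a true parameter in $C_{r_0}$ therefore beats every candidate with $r>r_0$. The continuous function $H$ is bounded away from zero on $C_1,\dots,C_{r_0-1}$, and on $C_{r_0}$ outside any neighborhood of its true parameters. Hence, a.s., $\tilde r=r_0$ eventually, and $\tilde\theta$ approaches the set of true parameters in $C_{r_0}$. In particular, $\tilde N=N$ eventually.

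It remains to work near each such parameter $\theta_0$. By reflection, we may suppose that it describes $(k,f_y)$.

*Step 3: nonsingularity.* We show that $J=E\{\nabla g_0(\theta_0)\nabla g_0(\theta_0)^T\}$ is positive definite. If $\epsilon_j=\pm1$ are the jumps of $f_y$, then
$$Tf_y(w)=f_y(-\infty)+\sum_j\epsilon_j\Phi(w-v_j).$$
Let dots denote derivatives along a null vector of $J$. Then
$$\sum_j\epsilon_j\,[W_0(\dot a)-\dot v_j]\,\phi(W_0-v_j)=0\quad\text{a.s.}$$
Lemma A.1, applied to $(k_i,\dot a_i)$, gives a unit vector $(e_1,e_2)$ such that, a.s., for all $x$,
$$\sum_j\epsilon_j\,[W_0(\dot a)+xe_2-\dot v_j]\,\phi(W_0+xe_1-v_j)=0 .$$

Distinct translates of $\phi$ are linearly independent over the polynomials, because division by $\phi$ turns them into distinct exponentials. If $e_1=0$, the coefficient of $x$ gives $\sum\epsilon_j\phi(W_0-v_j)=0$ a.s. By Lemma A.1, this contradicts that independence.

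So $e_1\ne0$, and every bracket vanishes identically in $x$. Thus $W_0(\dot a)=\dot v_j$ a.s. for each $j$. Taking variances gives $\dot a=0$, and then $\dot v_j=0$.

The equality $\dot a=0$ means $\dot PR=P\dot R$, so $R$ divides $\dot R$. As $\deg\dot R\le\deg R$ and $\dot R(0)=0$, we get $\dot R=\dot P=0$. The null vector is zero.

*Step 4: the rate.* Let $M_n(\theta)=n^{-1}\sum_{t=1}^n[B_t(y)-g_t(\theta)]^2$. Truncating $a_\theta$ changes $M_n$ by $O_P(\eta^p)$, uniformly on $C_{r_0}$. Hence
$$M_n(\tilde\theta)\le M_n(\theta_0)+o_P(1/n).$$
The terms of $\nabla M_n(\theta_0)$ are square integrable and, given the input, centered and independent. So $\nabla M_n(\theta_0)=O_P(n^{-1/2})$.

On $C_{r_0}$, the second derivatives of the $t$th term of $M_n$ are continuous and bounded by a constant times $(1+\sum_i\eta^i|U_{t-i}|)^2$, which is integrable. Stationary ergodic averages of continuous functions on a compact set converge uniformly a.s. when they have an integrable envelope [11]. Thus $\nabla^2M_n$ converges uniformly to a continuous limit, which equals $2J$ at $\theta_0$.

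Taylor's formula in the ball now gives, for $\tilde\theta$ near $\theta_0$,
$$\tfrac12(\tilde\theta-\theta_0)^TJ(\tilde\theta-\theta_0)\le O_P(n^{-1/2})\,|\tilde\theta-\theta_0|+o_P(1/n).$$
Therefore $|\tilde\theta-\theta_0|=O_P(n^{-1/2})$. Since $\theta\mapsto a_\theta$ is Lipschitz in $\|\cdot\|$ on the ball, the theorem follows. ∎

In [1], the rate $n^{-1/4}$ is given at levels $y\in D$ with $m'(m_D^{-1}(y))\ne0$. For continuous $m$, each such level has $N=1$ and is covered by Theorem 5.3.

## VI. Examples

*Example 1 (binary input).* Let $U_t=\pm1$ with equal probabilities, $k_i=3^{-i}$, and $m(v)=v^2$. By symmetry, the correlation and the inverse regression estimated in [1] both vanish. Moreover, $W_t$ lies in a Cantor set of measure zero. Nevertheless, Theorem 5.1 recovers $k$ up to sign and $m$ on the whole line, and Theorem 5.3 applies at every $y>0$.

*Example 2 (the noise is needed).* Keep this input and remove the noise. Each of $\sum3^{-i}U_{t-i}$ and $\sum4^{-i}U_{t-i}$ determines all of $U_t,U_{t-1},\dots$, so each is a Borel function of the other. Any output generated with the first filter is also generated with the second and a suitable characteristic. Hence $\sigma>0$ cannot be dropped.

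*Example 3 ((A4) is necessary for bounded inputs).* Partition $[0,1]$ into Borel sets $A,A'$. Let $m(v)=m_1(v)=v$ outside $[0,1]$, and let $m=I_A$, $m_1=I_{A'}$ inside. Both characteristics are nonperiodic. The distances $\rho(m,m_1)$ and $\rho(m,m_1(-\,\cdot))$ exceed a positive constant independent of $A$.

If $S$ is bounded and (A4) fails, then $W_0$ takes finitely many values $w_j$. Lyapunov's convexity theorem states that a finite-dimensional atomless vector measure has convex range. It therefore supplies $A$ with $TI_A(w_j)=TI_{A'}(w_j)$ for all $j$. The systems $(k,m)$ and $(k,m_1)$ then generate data with the same law. No estimate can satisfy the conclusion of Theorem 5.1 for both.

*Example 4 (no uniform rate).* For any input and any $k$, divide $[0,1]$ into $2L$ equal intervals and assign them alternately to $A$ and $A'$. Then $\sup_w|TI_A(w)-TI_{A'}(w)|\le1/L$. For the characteristics of Example 3, the laws of the data with $n$ outputs are within $n/L$ in total variation. Since $L$ is arbitrary, no estimate converges uniformly over all Borel characteristics.

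## VII. Discussion

Several ingredients have precedents. Song and Chen [8] represent Gaussian internal noise by the operator $T$, which they apply to $m$ itself. Noise-assisted identification from threshold indicators is familiar from work on binary sensors [12]. Meister [13] showed that regression with a known normal Berkson error can be solved from a bounded design. Identifying an unknown Gaussian variance through a restriction on the deconvolved function has an analogue in density estimation [14], [15]. Criterion (3.3) is a penalized profile least squares criterion in the spirit of Ichimura [16], and Step 4 above is the standard argument for nonlinear least squares.

The new step is Lemma 3.2, together with Lemma A.1. In a filter with infinite memory, remote input samples perturb the internal signal by arbitrarily small amounts, even if the input has only two values. Gaussian noise makes the conditional output probabilities analytic, so these perturbations determine them on a whole line. The unknown noise level is then fixed by the fact that a nonconstant indicator cannot be a Gaussian smoothing of a bounded function.

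The results have limits. The noise must be Gaussian, and there is no additional noise at the output. The noise-free case with Gaussian input, which the method of [1] permits, is not covered. Theorem 5.2 uses symmetric unimodal kernels, such as the window, triangular and parabolic ones. The outer minimization in (3.3) is not convex, and (5.3) serves to show that the rate is attainable. We make no claim of computational efficiency.

## VIII. Conclusion

A Wiener system with nondegenerate Gaussian internal noise can be identified without a Gaussian input and without invertibility or smoothness of its characteristic. Under (A1)–(A4), one algorithm recovers both subsystems with strong consistency, up to ambiguities that no method can resolve. Its tuning sequences do not depend on the system or on the input distribution. For bounded inputs, the excitation condition (A4) cannot be weakened. For rational filters, finitely many crossings of a level are located at the rate $n^{-1/2}$.

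## Appendix A. The Wiener System

*Lemma A.1:* Assume (A1). Let $\nu\in\{1,2\}$, let $\mathbf k_i\in\mathbb R^\nu$ satisfy $0<\sum|\mathbf k_i|<\infty$, and put $X=\sum_i\mathbf k_iU_{-i}$. Suppose that infinitely many $\mathbf k_i$ are nonzero, or that $S$ has a finite accumulation point. Then there is a unit vector $e$ with the following property. For every real analytic $G$ on $\mathbb R^\nu$ with $G(X)=0$ a.s., we have, a.s.,
$$G(X+xe)=0\quad\text{for all }x\in\mathbb R.$$
For $\nu=1$, this means $G\equiv0$.

*Proof:* Suppose first that $S$ has an accumulation point, and choose $\mathbf k_i\ne0$. By independence and Fubini's theorem, the analytic function $u\mapsto G(X+(u-U_{-i})\mathbf k_i)$ a.s. vanishes at almost every $u$ with respect to the input law. It therefore vanishes on $S$, and hence everywhere. Take $e=\mathbf k_i/|\mathbf k_i|$.

Otherwise, choose an infinite set $\mathcal I$ of indices along which $\mathbf k_i\ne0$ and $\mathbf k_i/|\mathbf k_i|$ converges. Call the limit $e$. Let $(U_t')$ be an independent copy of the input, and put $\beta_i=U'_{-i}-U_{-i}$.

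Each $X+\beta_i\mathbf k_i$ has the law of $X$. The $\beta_i$ are i.i.d. and not a.s. zero, so a.s. $\beta_i\ne0$ for infinitely many $i\in\mathcal I$. Also $\beta_i\mathbf k_i\to0$ a.s., because $\sum E|\beta_i\mathbf k_i|<\infty$.

Let $F$ be continuously differentiable with $F(X)=0$ a.s. Then a.s. $F(X+\beta_i\mathbf k_i)=0$ for all $i$. Along the indices $i\in\mathcal I$ with $\beta_i\neq0$,
$$0=\frac{F(X+\beta_i\mathbf k_i)-F(X)}{\beta_i|\mathbf k_i|}\to\partial_eF(X).$$
Thus $\partial_eF(X)=0$ a.s. By induction, $\partial_e^jG(X)=0$ a.s. for every $j$. The analytic function $x\mapsto G(X+xe)$ then has a zero Taylor series, so it vanishes identically. ∎

*Lemma A.2:* Assume (A1)–(A3) and (3.2). Let $\Delta_n(y)$ be the supremum of $|Q_n(a,f;y)-EQ_n(a,f;y)|$ over $f\in\mathcal F$ and $a=a^{[p]}$ with $\|a\|\le2/\gamma$. For every probability measure $\omega$ on $\mathbb R$,
$$\int\Delta_n\,d\omega=o(\gamma)\quad\text{a.s.}$$

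*Proof:* Put $L=2/\gamma$, $M=n^{1/8}$ and $\varepsilon=n^{-1/8}$. Let $\bar U_t=U_tI\{|U_t|\le M\}$, so that $|U_t-\bar U_t|\le U_t^2/M$. Define $\bar W_t(a)$ from the truncated input. With $\bar g_t=Tf(\bar W_t(a))$ and $\bar b_t=Tf_y(\bar W_t(k))$, set
$$\xi_t=[B_t(y)-Tf_y(W_t)](1-2\bar g_t),\qquad \zeta_t=\bar b_t(1-2\bar g_t)+\bar g_t^2 .$$
Then $|\xi_t|\le1$ and $0\le\zeta_t\le1$. Since $B_t^2=B_t$, the $t$th summand of $Q_n$ differs from $\xi_t+\zeta_t$ by at most $M^{-1}\sum_i(2|a_i|+|k_i|)U_{t-i}^2$. The average of this bound is at most
$$\frac{2L}{Mn}\sum_{t=1-p}^nU_t^2+\frac1{Mn}\sum_{t=1}^n\sum_i|k_i|U_{t-i}^2 .$$
This does not depend on $a,f,y$. It is $O(L/M)=o(\gamma)$ in expectation and, by the ergodic theorem, a.s. It remains to bound
$$\Delta_n'(y)=\sup_{a,f}\Big|\frac1n\sum_{t=1}^n(\xi_t+\zeta_t-E\zeta_t)\Big|\le2 .$$

Round the coordinates of $a$ toward zero on a grid of mesh $\varepsilon/((p+1)M)$. On $[-LM,LM]$, the 1-Lipschitz functions with values in $[0,1]$ have a uniform $\varepsilon$-net of size $\exp O(LM/\varepsilon)$. Together these give a finite net that approximates every $\bar g_t$ within $2\varepsilon$, for all input values. The logarithm of its size is
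$$O(p\log n+LM/\varepsilon)=O(n^{3/10}).$$
Passing to the net changes each of $\xi_t$, $\zeta_t$ and $E\zeta_t$ by at most $4\varepsilon$.

We use the bounded differences inequality [17]. If changing the $j$th of several independent variables changes a function by at most $c_j$, then the function deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum c_j^2)$.

Fix a net element. Given the input, the $\xi_t$ are independent and centered, so
$$P\Big\{\Big|\sum_t\xi_t\Big|>n\varepsilon\Big\}\le2e^{-n\varepsilon^2/2}.$$
Changing $\bar U_j$ changes $\sum_t\zeta_t$ by at most $c_j=\sum_{t=1}^n\alpha_{t-j}$, where $\alpha_i=I\{i\le p\}+2M|k_i|$ for $i\ge0$, and $\alpha_i=0$ for $i<0$. Let $\Gamma=\sum\alpha_i=O(n^{1/8})$. Then $c_j\le\Gamma$ and $\sum c_j=n\Gamma$, so $\sum c_j^2\le n\Gamma^2$.

The inequality applies although there are countably many variables. Indeed, $\sum_t\zeta_t$ is the uniform limit of the functions obtained by setting remote inputs to zero, and these obey the same bounds. Hence
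$$P\Big\{\Big|\sum_t(\zeta_t-E\zeta_t)\Big|>n\varepsilon\Big\}\le2e^{-2n\varepsilon^2/\Gamma^2}.$$

Both exponents have order at least $n^{1/2}$. A union bound over the net gives $P\{\Delta_n'(y)>14\varepsilon\}\le e^{-c\sqrt n}$ for some $c>0$ and all large $n$, uniformly in $y$. Markov's inequality, applied to $\int(\Delta_n'-14\varepsilon)_+\,d\omega$, yields
$$P\Big\{\int\Delta_n'\,d\omega>15\varepsilon\Big\}\le\frac{2e^{-c\sqrt n}}{\varepsilon}.$$
The right side is summable and $\varepsilon=o(\gamma)$. The Borel–Cantelli lemma completes the proof. ∎

## Appendix B. General Results

*Lemma B.1:* For bounded measurable $f$, the function $Tf$ is real analytic, and $Tf\equiv0$ implies $f=0$ a.e. For $f\in\mathcal F$, it is 1-Lipschitz with values in $[0,1]$. The set $\mathcal F$ is weakly sequentially compact in $L^2(d\Phi)$, and $f\mapsto Tf(w)$ is weakly continuous for each $w$.

*Proof:* We have $Tf(w)=e^{-w^2/2}\int f(v)e^{vw}\,d\Phi(v)$. The integral is entire in $w$ and weakly continuous in $f$. If it vanishes on the real axis, it vanishes on the imaginary axis, and uniqueness of Fourier transforms gives $f=0$ a.e. The Lipschitz bound follows from $\int|\phi'|<1$. Finally, $\mathcal F$ is a closed, bounded, convex subset of a Hilbert space. ∎

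*Lemma B.2:* Let $\lambda$ be a probability measure on $\mathbb R$, let $F$ be bounded and Borel, and let $K$ be as in Theorem 5.2. Put $\kappa_h(y)=\int K((y-x)/h)\,\lambda(dx)$. For $\lambda$-a.e. $y$, as $h\to0$,
$$\frac1{\kappa_h(y)}\int F(x)K\Big(\frac{y-x}h\Big)\lambda(dx)\to F(y),\qquad \liminf\frac{\kappa_h(y)}h>0 .$$

*Proof:* This is known; see [18, Lemma 1] and [1, Lemma B.2]. When $K$ is the indicator of a symmetric interval, both claims follow from the differentiation theorem for measures. A general $K$ of the stated form is a mixture of such indicators of bounded length, and dominates a positive multiple of one of them. ∎

## References

[1] W. Greblicki, "Nonparametric approach to Wiener system identification", *IEEE Transactions on Circuits and Systems–I*, vol. 44, pp. 538-545, 1997.

[2] W. Greblicki and M. Pawlak, *Nonparametric System Identification*, Cambridge: Cambridge University Press, 2008.

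[3] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems", *IEEE Transactions on Signal Processing*, vol. 55, pp. 482-492, 2007.

[4] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems", *IEEE Transactions on Circuits and Systems–II*, vol. 54, pp. 897-901, 2007.

[5] W. Greblicki, "Nonparametric input density-free estimation of the nonlinearity in Wiener systems", *IEEE Transactions on Information Theory*, vol. 56, pp. 3575-3580, 2010.

[6] E.-W. Bai and J. Reyland, "Towards identification of Wiener systems with the least amount of a priori information: IIR cases", *Automatica*, vol. 45, pp. 956-964, 2009.

[7] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models", *Automatica*, vol. 44, pp. 2697-2705, 2008.

[8] Q. Song and H.-F. Chen, "Identification for Wiener systems with internal noise", *Journal of Systems Science and Complexity*, vol. 21, pp. 378-393, 2008.

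[9] J. Ye and N. Duan, "Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models", *Annals of Statistics*, vol. 25, pp. 2682-2717, 1997.

[10] H. J. Bierens and J. Hartog, "Non-linear regression with discrete explanatory variables, with an application to the earnings function", *Journal of Econometrics*, vol. 38, pp. 269-299, 1988.

[11] R. Ranga Rao, "Relations between weak and uniform convergence of measures with applications", *Annals of Mathematical Statistics*, vol. 33, pp. 659-680, 1962.

[12] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors", *IEEE Transactions on Automatic Control*, vol. 48, pp. 1892-1907, 2003.

[13] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design", *Journal of Multivariate Analysis*, vol. 101, pp. 1179-1189, 2010.

[14] A. Meister, "Density estimation with normal measurement error with unknown variance", *Statistica Sinica*, vol. 16, pp. 195-211, 2006.

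[15] M. Schwarz and S. Van Bellegem, "Consistent density deconvolution under partially known error distribution", *Statistics and Probability Letters*, vol. 80, pp. 236-241, 2010.

[16] H. Ichimura, "Semiparametric least squares (SLS) and weighted SLS estimation of single-index models", *Journal of Econometrics*, vol. 58, pp. 71-120, 1993.

[17] C. McDiarmid, "On the method of bounded differences", in *Surveys in Combinatorics*, Cambridge: Cambridge University Press, pp. 148-188, 1989.

[18] W. Greblicki, A. Krzyżak, and M. Pawlak, "Distribution-free pointwise consistency of kernel regression estimate", *Annals of Statistics*, vol. 12, pp. 1570-1575, 1984.
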